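# NO SPURIOUS SECOND-ORDER STATIONARY POINTS IN UNCONSTRAINED LEAST SQUARES FOR THE LIPSCHITZ CALDERÓN PROBLEM, WITH EXTENSIONS TO SCATTERING AND TO NORM CONSTRAINED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We study output least squares for two inverse problems in dimension $d\ge2$. They are Calderón's problem for Lipschitz conductivities, and fixed-frequency scattering by a bounded real potential, measured in directions no two of which are opposite. We prove that a coefficient reproduces the data exactly if it satisfies the first and second-order necessary conditions for the smooth perturbations supported in one ball. No closeness to a solution is assumed, and the first-order conditions alone are not sufficient. For finitely many data the conclusion extends to the norm constrained problem, within any prescribed bounded class of coefficients, once the constraint radius is large and the discretization is fine. The trust-region method with true Hessians then reduces the residual linearly as long as its iterates remain in that class.*

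Keywords: Trust-region methods, Regularization, Second-order stationarity, Calderón's problem, Inverse scattering.

## 1. INTRODUCTION

The identification of a coefficient $q$ in a differential equation leads to an ill-posed system $F(q)=y$. A natural way of regularizing it is to solve

$$\text{Minimize } f(q)\equiv\tfrac12\|F(q)-y\|^2\quad\text{subject to}\quad\|q-\bar q\|_X\le\theta, \tag{1}$$

where $\bar q$ is a reference coefficient and $X$ is a Hilbert space. Vogel [22] and Heinkenschloss [12] treated (1) by trust-region methods with convex quadratic models. Martínez and Santos [19, 20] admitted the true, possibly indefinite, Hessian. They proved in [20] that weakly regular accumulation points are then second-order stationary. Indefinite models for (1) were also used in [15].

This leaves open what second-order stationarity says about the equation $F(q)=y$. Since $f$ is not convex, one expects local minimizers that do not fit the data, and the second-order conditions cannot exclude those. We show that, for two basic inverse problems, the unconstrained function $f$ has no such minimizers.

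Some convergence results for these problems are known, but they are local. They rely on a tangential cone condition [14], on range invariance after an enlargement of the parameter space [13], or on a restriction to finitely many unknowns [9, 17]. With few unknowns, spurious local minimizers are observed numerically [10]. The closest positive result known to us concerns radial, piecewise constant conductivities, for which spurious critical points are excluded in [2] under further restrictions.

Our results concern Lipschitz conductivities, and bounded real potentials at a fixed frequency with no two measurement directions opposite.

* If $f'(q)v=0$ and $f''(q)[v,v]\ge0$ for all smooth $v$ supported in one ball, then $F(q)=y$ (Theorem 2.4). The data may be finite, partial or complete.
* Fix a bounded class $\mathcal K_A$ of coefficients. At second-order stationary points of (1) in $\mathcal K_A$, the residual tends to zero as $\theta\to\infty$ (Theorem 3.2). For finitely many data it is exactly zero when $\theta$ is large, also on fine discretizations (Theorem 3.4).
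* For finitely many data and large $\theta$, the method of [19, 20] reduces the residual linearly while its iterates remain in $\mathcal K_A$ (Theorem 4.3).

Where $F'(q)$ has dense range, the first statement follows from the first-order condition. The difficulty lies at the nonregular points, and these include the usual initial approximation. For example, at the conductivity $q=1$ the potentials $x_1$ and $x_2$ have the same energy density. No linear model detects the difference between their energies, and the Gauss-Newton method can stop there with exact data and a nonzero residual.

The proof rests on the following observation. The part of the Hessian that Gauss-Newton discards has a kernel made of the Green function and a solution $G(x,y)$ of the equation in each variable. First-order stationarity makes $G$ vanish on the diagonal. Its leading term there is a nonconstant harmonic polynomial in $x-y$, which changes sign. This produces infinitely many directions of negative curvature, whatever the order of vanishing.

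Several of the ideas have predecessors. Oscillating perturbations are classical in impedance tomography [16], and were used in second variations to prove bang-bang properties in [21]. The link between the index of a Hessian and local solvability comes from geometric control [1, Chapter 20]. In the terminology of [18], Theorem 2.4 is a "$2\Rightarrow1$" property of $F$. Local solvability for finitely many data was used in [3, 7] at points where $F'$ is onto.

Section 2 studies the second variation and contains the main theorem. Section 3 deals with the norm constraint, and Section 4 with the trust-region method. Examples are given in Section 5 and conclusions in Section 6.

## 2. THE SECOND VARIATION

**General Assumptions.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. The indices $a,b$ run over a finite or countable set. We treat two cases.

*Case C (conductivity).* The coefficient $q\in W^{1,\infty}(\Omega)$ has a positive lower bound. The real boundary voltages $g_a$ satisfy $\sum\|g_a\|^2_{H^{1/2}}<\infty$, and $\sum c_ag_a$ is nonconstant for every nonzero $c\in\ell^2$. Let $u_a$ solve $\operatorname{div}(q\nabla u_a)=0$ with $u_a=g_a$ on $\partial\Omega$. The data are the entries of the Dirichlet-to-Neumann map,

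$$F_{ab}(q)=\int_\Omega q\,\nabla u_a\cdot\nabla u_b .$$

*Case S (scattering).* The coefficient $q\in L^\infty(\Omega)$ is real and is extended by zero. We fix $\kappa>0$, distinct unit vectors $e_a$ with $e_a\ne-e_b$ for all $a,b$, and weights $w_a>0$ with $\sum w_a^2<\infty$. Let $u_a$ be the solution of $(-\Delta-\kappa^2+q)u_a=0$ in $\mathbb R^d$ that differs from $w_ae^{i\kappa e_a\cdot x}$ by an outgoing wave [8]. The data are the weighted far field values

$$F_{ab}(q)=w_a\int_\Omega q\,e^{i\kappa e_a\cdot x}u_b .$$

In both cases $(F_{ab})$ is a symmetric, square summable array. We give such arrays the inner product $\langle r,y\rangle=\operatorname{Re}\sum\bar r_{ab}y_{ab}$. The data space $Y$ is any closed subspace of the symmetric arrays, real in Case C and complex in Case S. We write $F(q)$ for the orthogonal projection of $(F_{ab}(q))$ onto $Y$. Thus any selection of measurements is allowed.

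Put $D=\nabla$ and $\nu=1$ in Case C. Put $D=\mathrm{Id}$ and $\nu=0$ in Case S. Define the functional $\varphi(v,u)$ by

$$(\varphi(v,u),\psi)=\int v\,Du\cdot D\psi ,$$

without complex conjugation. Let $\mathcal G_q$ be the inverse of $-\operatorname{div}q\nabla$ with zero Dirichlet data (Case C), or the outgoing inverse of $-\Delta-\kappa^2+q$ (Case S). The map $F$ is analytic with respect to the supremum norm. The derivative of $u_b$ in the direction $v$ is $-\mathcal G_q\varphi(v,u_b)$, and

$$F'_{ab}(q)v=(\varphi(v,u_a),u_b),\qquad F''_{ab}(q)[v,v]=-2\big(\varphi(v,u_a),\mathcal G_q\varphi(v,u_b)\big). \tag{2}$$

We begin with constant coefficients. Below, $B_\varepsilon$ is the ball of radius $\varepsilon$ centered at the origin, and $(-\Delta)^{-1}$ is convolution with the fundamental solution $\Gamma$.

LEMMA 2.1: *Let $p_i$ be finitely many real harmonic polynomials, $\rho$ a real symmetric matrix and $P(x,y)=\sum\rho_{ij}p_i(x)p_j(y)$. Assume that*

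$$D_xD_yP\not\equiv0,\qquad\sum\rho_{ij}\,Dp_i\cdot Dp_j\equiv0 .$$

*Then, for every $n$, there is an $n$-dimensional subspace of $C_c^\infty(B_1)$ on which the functionals $\varphi(v,p_i)$ annihilate constants and the form*

$$Q(v)=\sum\rho_{ij}\big(\varphi(v,p_i),(-\Delta)^{-1}\varphi(v,p_j)\big)$$

*is positive definite.*

*Proof:* Consider first Case S. Here $P\not\equiv0$, $P(x,x)\equiv0$ and

$$Q(v)=\iint\Gamma(x-y)P(x,y)v(x)v(y)\,dx\,dy .$$

We use functions $v=\Delta^N\psi$, with $\psi\in C_c^\infty$ and $N$ large. They are orthogonal to all harmonic polynomials.

Expand $P(x,y)=\sum_{m\ge l}P_m(y;x-y)$, where $P_m$ is homogeneous of degree $m$ in its second argument and $P_l\not\equiv0$. We have $l\ge1$ because $P(x,x)\equiv0$. Each $P_m(y;\cdot)$ is harmonic because $\Delta_xP=0$. Choose $y_0\in B_1$ such that $H=P_l(y_0;\cdot)\ne0$. Then

$$\eta^{-l}P(y_0+\eta x,y_0+\eta y)\to H(x-y)\qquad(\eta\to0).$$

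Since $P$ is symmetric, $H$ is even, and so is $l$. For $v_\eta=v((\cdot-y_0)/\eta)$ we obtain

$$\eta^{-d-2-l}Q(v_\eta)\to Q_H(v)\equiv\iint(\Gamma H)(x-y)v(x)v(y)\,dx\,dy. \tag{3}$$

When $d=2$, rescaling adds a constant to $\Gamma$. This constant contributes nothing, since $v$ is orthogonal to harmonic polynomials.

Hobson's formula states that $H(\partial)\,\chi(|\xi|^2)=2^l\chi^{(l)}(|\xi|^2)H(\xi)$ for a harmonic homogeneous $H$ of degree $l$. Hence, away from the origin, the Fourier transform of $\Gamma H$ is

$$m(\xi)=H(i\partial)|\xi|^{-2}=(-1)^{l/2}\,2^l\,l!\;H(\xi)\,|\xi|^{-2-2l}.$$

For large $N$, the factor $|\xi|^{4N}$ removes any contribution of the origin, and

$$Q_H(\Delta^N\psi)=(2\pi)^{-d}\int m(\xi)|\xi|^{4N}|\hat\psi(\xi)|^2d\xi .$$

The function $H$ is nonzero and has mean zero on the unit sphere. So $m>0$ on a nonempty open symmetric cone. The last form is therefore positive definite on the real Schwartz functions whose transforms have compact support in that cone. It is continuous in $H^{2N}(\mathbb R^d)$, so by density it is positive definite on some $n$-dimensional subspace of $C_c^\infty$. By (3), rescaling with a small $\eta$ gives the required subspace. Observe that its elements are Laplacians of functions in $C_c^\infty(B_1)$.

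Consider now Case C. The polynomial $E(x)=P(x,x)$ is harmonic, because $\Delta E=2\sum\rho_{ij}\nabla p_i\cdot\nabla p_j=0$. Replace $P$ by $P-\frac12(E(x)+E(y))$, adding $1$ and $E$ to the family $p_i$. Since $\varphi(v,1)=0$, this changes neither $Q$ nor the hypotheses. So we may assume that $P(x,x)\equiv0$ and $P\not\equiv0$.

For harmonic $p$ we have $2\varphi(v,p)=p\Delta v-\Delta(vp)$. Therefore

$$4Q(v)=\sum\rho_{ij}\Big[\big(p_i\Delta v,(-\Delta)^{-1}(p_j\Delta v)\big)+2\int p_ip_j\,v\Delta v+\int\nabla(vp_i)\cdot\nabla(vp_j)\Big].$$

The last two terms sum to zero, because $\sum\rho_{ij}p_ip_j$, its gradient and $\sum\rho_{ij}\nabla p_i\cdot\nabla p_j$ all vanish. The first term gives the form of Case S, evaluated at $\Delta v$. The result follows from that case. □

To pass to variable coefficients we use a known expansion ([5], and [11] for $d=2$). Let $U\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and suppose that $|\Delta U|\le C(|U|+|\nabla U|)$ in a ball centered at the origin. Then either $U\equiv0$, or

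$$U(x)=p(x)+o(|x|^k) \tag{4}$$

for a nonzero harmonic homogeneous polynomial $p$ of some degree $k\ge0$. We call $k$ the *order* of $U$ and $p$ its *leading term*. This applies to the solutions of both of our equations.

Let $B$ be a ball centered at the origin with $\overline B\subset\Omega$. Let $\mathcal U\subset H^1(B)$ be the closed subspace of real solutions in $B$, normalized by $U(0)=0$ in Case C. Put

$$\mathcal U_k=\{U\in\mathcal U: U=O(|x|^k)\},\qquad U^{\varepsilon,k}(x)=\varepsilon^{-k}U(\varepsilon x).$$

LEMMA 2.2: *The subspaces $\mathcal U_k$ are closed, have finite codimension in $\mathcal U$, and intersect in $\{0\}$. For $U\in\mathcal U_k$, the functions $U^{\varepsilon,k}$ converge in $C^1(\overline B_1)$ as $\varepsilon\to0$. The limit is the leading term if $U$ has order $k$, and zero otherwise. Moreover, for small $\varepsilon$,*

$$\|U^{\varepsilon,k}\|_{C^1(\overline B_1)}\le C_k\|U\|_{H^1(B)}\qquad(U\in\mathcal U_k). \tag{5}$$

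*Proof:* The triviality of the intersection and the locally uniform convergence follow from (4). The rescaled equations have bounded coefficients, so interior estimates give convergence in $C^1$.

The space $\mathcal U_0=\mathcal U$ is closed. If $\mathcal U_k$ is closed, the uniform boundedness principle gives (5). The limit is then a bounded linear map from $\mathcal U_k$ into a finite dimensional space, with kernel $\mathcal U_{k+1}$. The result follows by induction. □

The next theorem is the main technical result of the paper.

THEOREM 2.3: *Let the General Assumptions hold. Let $q$ be any admissible coefficient, $B\subset\Omega$ a ball and $M\ge0$. Suppose that $r\in Y$ is nonzero and*

$$\langle r,F'(q)v\rangle=0\quad\text{for all }v\in C_c^\infty(B). \tag{6}$$

*Then the quadratic form*

$$\langle r,F''(q)[v,v]\rangle+M\|F'(q)v\|^2 \tag{7}$$

*is negative definite on subspaces of $C_c^\infty(B)$ of arbitrarily large dimension.*

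*Proof:* It suffices to find a vector at which (7) is negative in each subspace $\mathcal L\subset C^\infty_c(B)$ of finite codimension. Successive orthogonalization with respect to (7) then gives the result.

We center $B$ at the origin and shrink it so that $\overline B\subset\Omega$ and the Dirichlet problem in $B$ is coercive. Let $\mathcal G_B$ be its solution operator, which is real and symmetric. Norms of solutions are those of $H^1(B)$.

*Step 1: A real, independent family of solutions.* In Case C let $U_i=u_i-u_i(0)$. In Case S let $U_i$ run over the functions $\operatorname{Re}u_a$ and $\operatorname{Im}u_a$. Then $\sum\|U_i\|^2<\infty$.

The map $J:\ell^2\to\mathcal U$, $Jc=\sum c_iU_i$, is injective. In Case C, unique continuation shows that $Jc=0$ makes $\sum c_ag_a$ constant. In Case S it shows that $\sum c_iU_i=0$ in $\mathbb R^d$. The scattered waves tend to zero at infinity, and hence so does the incident part of this sum. That part is an absolutely convergent sum of exponentials with the distinct frequencies $\pm\kappa e_a$. Its coefficients must vanish, so $c=0$.

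Put $\rho=r$ in Case C and

$$\rho=\begin{pmatrix}\operatorname{Re}r&\operatorname{Im}r\\ \operatorname{Im}r&-\operatorname{Re}r\end{pmatrix}$$

in Case S. Then $\rho$ is real, symmetric, nonzero and square summable. Let $\beta$ be a bounded real symmetric bilinear form, vanishing on constants in Case C, and extend it bilinearly to complex functions. Then

$$\operatorname{Re}\sum\bar r_{ab}\,\beta(u_a,u_b)=\sum\rho_{ij}\,\beta(U_i,U_j). \tag{8}$$

We now change the orthonormal basis of $\ell^2$. We take the union of orthonormal bases of the finite dimensional spaces $J^{-1}\mathcal U_k\ominus J^{-1}\mathcal U_{k+1}$, which is complete by Lemma 2.2. This preserves (8), the sum $\sum\|U_i\|^2$ and the stated properties of $\rho$. In the new basis, $U_i$ has an order $k_i$ and a leading term $p_i$. Each order occurs finitely often, and the $p_i$ are linearly independent. Also,

$$\sum|\rho_{ij}|\,\|U_i\|\,\|U_j\|<\infty. \tag{9}$$

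*Step 2: The limit problem.* Define

$$k=\min\{k_i+k_j:\rho_{ij}\ne0\},\qquad P(x,y)=\sum_{k_i+k_j=k}\rho_{ij}\,p_i(x)p_j(y).$$

The $Dp_i$ are linearly independent, since $k_i\ge1$ in Case C. Hence $D_xD_yP\not\equiv0$.

By (2), (6) and (8), $\sum\rho_{ij}DU_i\cdot DU_j=0$ in $B$. Evaluate this identity at $\varepsilon x$ and multiply by $\varepsilon^{2\nu-k}$. The terms with $k_i+k_j>k$ sum to $O(\varepsilon)$, by (9) and by (5) applied with the exponents $\min\{k_i,k+1\}$. In the limit,

$$\sum_{k_i+k_j=k}\rho_{ij}\,Dp_i\cdot Dp_j\equiv0 .$$

So Lemma 2.1 applies to $P$.

*Step 3: Choice of the direction.* Put $K=k+d+3$, and let $\mathcal V$ be a finite dimensional complement of $\mathcal U_K$ in $\mathcal U$. For $v\in C_c^\infty(B_1)$ write $v_\varepsilon=v(\cdot/\varepsilon)$. Consider the following linear conditions on $v$:

(a) $v_\varepsilon\in\mathcal L$;

(b) $\int v_\varepsilon\,DV\cdot DV'=0$ for all $V,V'\in\mathcal V$;

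(c) in Case S, $\int v_\varepsilon U_i=0$ whenever $k_i<K$.

Their number is bounded independently of $\varepsilon$. By Lemma 2.1 we can fix a subspace $Z$ of larger dimension on which $Q$ is positive definite. For each small $\varepsilon$, choose $v=v^{(\varepsilon)}\in Z$ with $\|v\|_\infty=1$ satisfying (a)–(c). From now on $v_\varepsilon$ denotes its rescaling. Along a subsequence, $v^{(\varepsilon)}\to v^*\in Z\setminus\{0\}$.

Decompose two solutions according to $\mathcal U=\mathcal V\oplus\mathcal U_K$. By (b) and (5),

$$\Big|\int v_\varepsilon\,DU\cdot DU'\Big|\le C\varepsilon^K\|U\|\,\|U'\|\qquad(U,U'\in\mathcal U). \tag{10}$$

In particular, $\|F'(q)v_\varepsilon\|=O(\varepsilon^K)$.

The function $(\mathcal G_q-\mathcal G_B)\varphi(v_\varepsilon,u_b)$ solves the homogeneous equation in $B$ and has norm at most $C\|u_b\|$. So (10) applies to its real and imaginary parts, after subtracting a constant in Case C. We may therefore replace $\mathcal G_q$ by $\mathcal G_B$ in (2), with a total error $O(\varepsilon^K)$. By (8), the value of (7) at $v_\varepsilon$ is

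$$-2\sum\rho_{ij}(\varphi_i,\mathcal G_B\varphi_j)+O(\varepsilon^K),\qquad\varphi_i=\varphi(v_\varepsilon,U_i). \tag{11}$$

*Step 4: Passage to the limit.* Put $e=d/2+1-2\nu$. By (5),

$$\|\varphi_i\|_{H^{-1}(B)}\le C\|U_i\|\times\begin{cases}\varepsilon^{e+k_i}&\text{if }k_i<K,\\ \varepsilon^{e+K-1}&\text{if }k_i\ge K.\end{cases}$$

In Case S, the first bound uses (c) and Poincaré's inequality in $B_\varepsilon$. By (9), the terms of (11) with $k_i+k_j>k$ sum to $O(\varepsilon^{2e+k+1})$. Note also that $K>2e+k$.

There remain the finitely many terms with $k_i+k_j=k$. Put

$$\tilde\varphi_i=\varphi\big(v^{(\varepsilon)},U_i^{\varepsilon,k_i}\big),\qquad W_\varepsilon(x)=\varepsilon^{2\nu-2-k_j}(\mathcal G_B\varphi_j)(\varepsilon x).$$

Then $(\varphi_i,\mathcal G_B\varphi_j)=\varepsilon^{2e+k}(\tilde\varphi_i,W_\varepsilon)$. The function $W_\varepsilon\in H^1_0(B/\varepsilon)$ solves, in the respective cases,

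$$-\operatorname{div}\big(q(\varepsilon x)\nabla W_\varepsilon\big)=\tilde\varphi_j,\qquad -\Delta W_\varepsilon+\varepsilon^2\big(q(\varepsilon x)-\kappa^2\big)W_\varepsilon=\tilde\varphi_j .$$

The functionals $\tilde\varphi_i$ annihilate constants and converge to $\varphi(v^*,p_i)$ in the dual of $H^1(B_1)$. By coercivity, $\nabla W_\varepsilon$ is bounded in $L^2(\mathbb R^d)$. Poincaré's inequality in $B/\varepsilon$ gives $\varepsilon^2\|W_\varepsilon\|_{L^2}=O(\varepsilon)$.

Consequently, every weak limit $\nabla W\in L^2(\mathbb R^d)$ satisfies $-\Delta W=c_0\varphi(v^*,p_j)$, where $c_0=1/q(0)$ in Case C and $c_0=1$ in Case S. This determines $W$ up to a constant. Hence

$$(\tilde\varphi_i,W_\varepsilon)\to c_0\big(\varphi(v^*,p_i),(-\Delta)^{-1}\varphi(v^*,p_j)\big).$$

So (11), divided by $\varepsilon^{2e+k}$, tends to $-2c_0Q(v^*)<0$. Since $v_\varepsilon\in\mathcal L$, the proof is complete. □

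THEOREM 2.4: *Let the General Assumptions hold, let $y\in Y$ be arbitrary, and let $f=\frac12\|F-y\|^2$. Suppose that an admissible coefficient $q$ satisfies, for some ball $B\subset\Omega$,*

$$f'(q)v=0\quad\text{and}\quad f''(q)[v,v]\ge0\qquad\text{for all }v\in C_c^\infty(B). \tag{12}$$

*Then $F(q)=y$. More generally, if $f=\Phi\circ F$ with $\Phi\in C^2(Y)$, then (12) implies $\nabla\Phi(F(q))=0$.*

*Proof:* Put $r=\nabla\Phi(F(q))$ and $M=\|\Phi''(F(q))\|$. The first condition in (12) is (6), and $f''(q)[v,v]$ is bounded above by (7). By Theorem 2.3, $r=0$. □

In Case C we call the data *complete* if the $g_a$ span a dense subspace of $H^{1/2}(\partial\Omega)/\mathbb R$ and $Y$ contains all symmetric arrays. The Dirichlet-to-Neumann map determines a Lipschitz conductivity, by [4] for $d=2$ and by [6] for $d\ge3$. Thus, *for complete exact data, the true conductivity is the only Lipschitz conductivity that satisfies (12).*

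## 3. THE NORM CONSTRAINED PROBLEM

When the constraint of (1) is active, its multiplier adds positive curvature. We show that this curvature is too weak to create stationary points of bounded amplitude when $\theta$ is large.

For $A>0$ define

$$\mathcal K_A=\{q:\ 1/A\le q\le A,\ |\nabla q|\le A\}\quad\text{(Case C)},\qquad\mathcal K_A=\{q:\ |q|\le A\}\quad\text{(Case S)}.$$

We use the uniform topology in Case C and the weak-$*$ topology in Case S. In both cases $\mathcal K_A$ is compact and metrizable.

The operator $\psi\mapsto\varphi(q,\psi)$, from $H^1(\Omega)$ to its dual, depends continuously on $q\in\mathcal K_A$ in the operator norm. In Case S this follows from the compactness of $H^1\subset L^2$. So $u_a$ and $\mathcal G_q$ are continuous in $q$. By dominated convergence, so are $F(q)$, $F'(q)v$ and $F''(q)[v,v]$ for each bounded $v$. The first three derivatives of $F$ with respect to the supremum norm are bounded on a neighborhood of $\mathcal K_A$ in that norm.

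We assume that $\bar q\in\mathcal K_A$. We also assume that $X$ is compactly embedded in $W^{1,\infty}(\Omega)$ (Case C) or in $L^\infty(\Omega)$ (Case S), and that it contains $C_c^\infty(B)$ for some ball $B$. Examples are $H^m(\Omega)$ and $H_0^m(B)$ with $m>d/2+\nu$.

We consider (1) for $z=q-\bar q$ in a closed subspace $X_h$ of $X$, which may be $X$ itself or a discretization. We write $r=F(q)-y$ and $R=\|r\|$.

DEFINITION 3.1: *A feasible admissible $q$ is* second-order stationary *for (1) if there is $\mu\in\mathbb R$, with $\mu=0$ when $\|z\|_X<\theta$, such that*

$$f'(q)v+\mu\langle z,v\rangle_X=0\quad\text{for all }v\in X_h, \tag{13}$$

$$f''(q)[v,v]+\mu\|v\|_X^2\ge0\quad\text{for all }v\in X_h\text{ with }\langle z,v\rangle_X=0. \tag{14}$$

Every local minimizer has this property. We do not restrict the sign of $\mu$, so the definition also covers the equality constrained problem of [20].

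If $q\in\mathcal K_A$, then $\|z\|_\infty\le2A$, however large $\theta$ may be. Hence $\|F'(q)z\|\le C_A$. Taking $v=z$ in (13), we obtain

$$|\mu|\le C_AR/\theta^2. \tag{15}$$

THEOREM 3.2: *Let $X_h=X$, $\theta_j\to\infty$ and $y_j\to y$ in $Y$. Let $q_j\in\mathcal K_A$ be second-order stationary for (1) with radius $\theta_j$ and data $y_j$. Then $F(q_j)\to y$. In Case C with complete data and $y=F(q^\dagger)$, the sequence $q_j$ converges uniformly to $q^\dagger$.*

*Proof:* Let $q\in\mathcal K_A$ be the limit of a subsequence, and put $r=F(q)-y$. By (15), $\mu_j\theta_j\to0$. So (13) gives (6) in the limit.

Suppose that $r\ne0$. By Theorem 2.3 with $M=1$, the form $f''(q)$ is negative definite on a two-dimensional subspace of $C_c^\infty(B)$. This subspace contains a unit vector orthogonal to $q_j-\bar q$, and that vector violates (14) for large $j$. Hence $F(q)=y$.

Both assertions now follow from the compactness of $\mathcal K_A$, the second one together with [4, 6]. □

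For finitely many data we can say more.

LEMMA 3.3: *Assume that $\dim Y<\infty$. There exist $c,\eta>0$ and a finite dimensional space $Z\subset C_c^\infty(B)$ with the following property. Suppose that*

$$\operatorname{dist}_X(v,X_h)\le\eta\|v\|_X\quad\text{for all }v\in Z. \tag{16}$$

*Then, for all $q\in\mathcal K_A$, $z\in X$ and $r\in Y\setminus\{0\}$, there is $v\in X_h$ with $\|v\|_X=1$ such that either*

$$\langle r,F'(q)v\rangle\le-c\|r\|, \tag{17}$$

*or*

$$F'(q)v=0,\qquad\langle z,v\rangle_X=0,\qquad\langle r,F''(q)[v,v]\rangle\le-c\|r\|. \tag{18}$$

*If $X_h=X$, we can take $v\in Z$.*

*Proof:* Put $n=\dim Y+2$, and let $q\in\mathcal K_A$ and $\|r\|=1$. By Theorem 2.3, either $\langle r,F'(q)v\rangle<0$ for some $v\in C_c^\infty(B)$, or $\langle r,F''(q)[\cdot,\cdot]\rangle$ is negative definite on an $n$-dimensional subspace of $C_c^\infty(B)$.

Either alternative persists in a neighborhood of $(q,r)$, with the same vector or subspace and a uniform constant. Finitely many such neighborhoods cover all the pairs $(q,r)$. Let $Z$ be the span of the corresponding vectors and subspaces.

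If $\eta$ is small, orthogonal projection onto $X_h$ is injective on $Z$ and preserves both alternatives with a smaller constant. In the second alternative, the equalities in (18) are at most $n-1$ linear conditions, so they have a solution of norm one. □

Condition (16) holds for all sufficiently fine members of any convergent family of discretizations.

THEOREM 3.4: *Assume that $\dim Y<\infty$. For every $A$ there is $\theta_0$, independent of $y$ and $X_h$, with the following property. If $\theta\ge\theta_0$ and (16) holds, then every second-order stationary point of (1) that belongs to $\mathcal K_A$ satisfies $F(q)=y$.*

*Proof:* Suppose that $R>0$, and take $v$ from Lemma 3.3. If (17) holds, then (13) and (15) give $cR\le|\mu|\theta\le C_AR/\theta$. If (18) holds, then (14) and (15) give $cR\le\mu\le C_AR/\theta^2$. Both inequalities are false for large $\theta$. □

## 4. THE TRUST-REGION METHOD

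Throughout this section $\dim Y<\infty$ and (16) holds. We put $f=+\infty$ at conductivities that are not admissible, and we write $R_k=\|F(q_k)-y\|$.

ALGORITHM 4.1: Let $0<\sigma_1<\sigma_2<1$, $\alpha\in(0,1)$ and $\Delta_{\min}>0$. Let $q_0\in\bar q+X_h$ be admissible and feasible for (1). Given $q_k$ with $R_k>0$, proceed as follows.

STEP 1: Choose $\Delta^k\ge\Delta_{\min}\sqrt{R_k}$ and set $\Delta\leftarrow\Delta^k$.

STEP 2: Compute a global solution $s\in X_h$ of

$$\begin{array}{ll}\text{Minimize}&\psi_k(s)\equiv f'(q_k)s+\frac12f''(q_k)[s,s]\\ \text{subject to}&\|q_k+s-\bar q\|_X\le\theta,\quad\|s\|_X\le\Delta.\end{array} \tag{19}$$

STEP 3: If $f(q_k+s)\le f(q_k)+\alpha\psi_k(s)$, set $q_{k+1}=q_k+s$. Otherwise choose a new $\Delta\in[\sigma_1\|s\|_X,\sigma_2\Delta]$ and return to Step 2.

This is the method of [19, 20] with true Hessians. Those papers bound $\Delta^k$ below by a constant, which is a particular case of Step 1 since $R_k\le R_0$. Problem (19) has a solution because $\psi_k$ is weakly continuous on bounded subsets of $X$.

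LEMMA 4.2: *After enlarging $\theta_0$, independently of $y$ and $X_h$, the following holds. For every $\bar R$ there is $c_1>0$ such that, if $\theta\ge\theta_0$, $q_k\in\mathcal K_A$ and $0<R_k\le\bar R$, the solution of (19) satisfies*

$$-\psi_k(s)\ge c_1R_k\min\{\Delta^2,R_k\}. \tag{20}$$

*Proof:* We omit the index $k$ and assume $\theta_0\ge1$. We have

$$\psi(s)=\langle r,F's\rangle+\tfrac12\|F's\|^2+\tfrac12\langle r,F''[s,s]\rangle .$$

Take $v$ from Lemma 3.3. For $0<t\le1$ define

$$s(t)=tv-(t/\theta)z\ \text{ if (17) holds},\qquad s(t)=tv-(t/\theta)^2z\ \text{ otherwise}. \tag{21}$$

In both cases $\|s(t)\|_X\le2t$. We also have $\|z+s(t)\|_X\le\theta$. In the first case this is the triangle inequality. In the second case, orthogonality gives

$$\|z+s(t)\|_X^2\le(1-t^2/\theta^2)^2\theta^2+t^2\le\theta^2 .$$

Recall that $\|z\|_\infty\le2A$. In the first case,

$$\psi(s(t))\le-cRt+CRt/\theta+C(1+R)t^2 .$$

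For large $\theta_0$ this is at most $-cRt/4$ when $t\le c'R$, where $c'$ depends on $\bar R$. In the second case,

$$\psi(s(t))\le-\tfrac12cRt^2+CRt^2/\theta^2+Ct^4/\theta^4 .$$

For large $\theta_0$ this is at most $-cRt^2/4$ when $t^2\le R$. Taking the largest permitted $t\le\Delta/2$, and using $R\le\bar R$, we obtain (20). □

THEOREM 4.3: *Assume that $\dim Y<\infty$, that (16) holds, that $\theta\ge\theta_0$ and that $R_0\le\bar R$.*

*(a) There is $\gamma\in(0,1)$, independent of $\theta$, $y$ and $X_h$, such that whenever $q_k\in\mathcal K_A$ and $R_k>0$, the iterate $q_{k+1}$ is well defined and $R_{k+1}\le\gamma R_k$.*

*(b) Suppose also that $q_0\in\mathcal K_{A/2}$ and $\Delta^k\le\Delta_{\max}\sqrt{R_k}$ for all $k$. If $R_0$ is small enough, all the iterates belong to $\mathcal K_A$. They reach or converge to a solution $q_*$ of $F(q)=y$, and $\|q_*-q_0\|_X\le C\sqrt{R_0}$.*

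*Proof:* Let $s$ solve (19), and put $\pi=-\psi(s)$. The points $ts$, $0\le t\le1$, are feasible for (19). So the derivative of $t\mapsto\psi(ts)$ at $t=1$ is nonpositive. This gives $f''(q)[s,s]\le2\pi$, and hence

$$\|F's\|^2\le2\pi+CR\|s\|_X^2 .$$

Suppose that $\|s\|_X^2\le\tau R$, where $\tau\in(0,1)$ is small. By (20), $R\|s\|_X^2\le C\pi$. Therefore

$$\|F's\|^2\le C\pi,\qquad\|s\|_X^4\le C\tau\pi,\qquad\|s\|_X\le\sqrt{\tau\bar R}.$$

For small $\tau$ the coefficient $q+s$ is admissible, and Taylor's formula for $F$ gives

$$|f(q+s)-f(q)-\psi(s)|\le C\big(R\|s\|_X^3+\|F's\|\,\|s\|_X^2+\|s\|_X^4\big)\le C\sqrt\tau\,\pi .$$

Fix $\tau$ so that $C\sqrt\tau\le1-\alpha$. Then such a step is accepted.

Every rejected step thus satisfies $\|s\|_X>\sqrt{\tau R}$. It follows that there are finitely many rejections, and that the accepted radius is at least $\min\{\Delta_{\min},\sigma_1\sqrt\tau\}\sqrt R$. By (20), $f$ decreases by at least a fixed multiple of $R^2$. This proves (a).

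For (b), take $\bar R=1$. As long as the iterates belong to $\mathcal K_A$, the lengths of the steps sum to at most $\Delta_{\max}\sqrt{R_0}/(1-\sqrt\gamma)$. If $R_0$ is small, the embedding of $X$ and induction show that they never leave $\mathcal K_A$. The steps are then summable in $X$, and $R_k\to0$. □

Applying (b) with $X_h=X=H_0^m(B)$ and $q_0=\bar q$, we obtain a solvability theorem that needs no assumption on the rank of $F'$.

COROLLARY 4.4: *Assume that $\dim Y<\infty$. Let $\bar q$ be admissible, $B\subset\Omega$ a ball and $m>d/2+\nu$. For every $y$ close enough to $F(\bar q)$ there is $z\in H_0^m(B)$ such that*

$$F(\bar q+z)=y,\qquad\|z\|_{H^m}\le C\|y-F(\bar q)\|^{1/2}.$$

In Case S, membership in $\mathcal K_A$ can be enforced by simple bounds. A spurious minimizer must then touch those bounds throughout the domain.

COROLLARY 4.5: *Consider Case S with $\dim Y<\infty$, $\bar q=0$ and $X_h=X=H_0^m(\Omega)$, $m>d/2$. Given $A,\ell>0$, there is $\theta_1$ such that the following holds for all $\theta\ge\theta_1$ and $y\in Y$. A local minimizer of $f$ on $\{\|q\|_X\le\theta,\ |q|\le A\}$ either satisfies $F(q)=y$, or satisfies $|q|=A$ at some point of every ball of radius $\ell$ contained in $\Omega$.*

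*Proof:* Choose finitely many balls such that every ball of radius $\ell$ in $\Omega$ contains the closure of one of them. Let $\theta_1$ be the largest of the corresponding numbers $\theta_0$.

Suppose that $R>0$ and that $|q|<A$ on the closure of one of these balls. For small $t$, the points $q+s(t)$ defined by (21) satisfy both constraints. The proof of Lemma 4.2 gives $\psi(s(t))\le-cRt^2/4$, while the error of the model is $O(t^3)$. So $q$ is not a local minimizer. □

## 5. EXAMPLES

**First-order stationarity is not sufficient.** In Case C, take finitely many voltages, including $g_1=x_1$ and $g_2=x_2$, and let $Y$ consist of all symmetric matrices. Let $\bar q=1$ and $r=\operatorname{diag}(1,-1,0,\dots,0)$. By (2),

$$\langle r,F'(1)v\rangle=\int v\,\big(|\nabla x_1|^2-|\nabla x_2|^2\big)=0\quad\text{for all }v. \tag{22}$$

For small $\varepsilon>0$, Corollary 4.4 gives a conductivity $q^\dagger$ with $F(q^\dagger)=F(1)-\varepsilon r$ and $\|q^\dagger-1\|_{H^m}=O(\sqrt\varepsilon)$.

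Take the exact data $y=F(q^\dagger)$. Then $q=1$ is first-order stationary for (1), for every $\theta$ and every discretization, and its residual is not zero. The Gauss-Newton model at this point is $\frac12\|F'(1)s\|^2$, so a Gauss-Newton trust-region method stops there. Algorithm 4.1, under the hypotheses of Theorem 4.3(b), converges from the same point to an exact solution.

By (22) we also have $\langle r,F(q)-F(1)\rangle=O(\|q-1\|_\infty^2)$. So the exponent $1/2$ in Corollary 4.4 cannot be improved.

The same construction works in Case S at $q=0$ when $d\ge3$. It suffices to take four distinct directions in an open hemisphere with $e_1+e_2=e_3+e_4$, since $u_1u_2$ and $u_3u_4$ are then proportional.

**Opposite directions must be excluded.** Suppose that the only datum is $F_{ab}$ with $e_a=-e_b$, the forward scattering amplitude. By the optical theorem, its imaginary part has a fixed sign. If $y$ is purely imaginary with the opposite sign, then $q=0$ is a global minimizer with nonzero residual.

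**The iterates need not remain in $\mathcal K_A$.** In Case C the matrix $(F_{ab}(q))$ is positive definite. If all its entries are measured and $y$ is negative definite, the residual cannot tend to zero. By Theorem 4.3(a), the iterates must leave $\mathcal K_A$.

## 6. CONCLUSIONS

For Lipschitz conductivities, and for real potentials at a fixed frequency without opposite directions, an unconstrained second-order stationary point solves $F(q)=y$. Spurious local minimizers of these problems can therefore only come from the regularization, the bounds or the discretization. For finitely many data, a large radius and a fine discretization remove them from any prescribed class $\mathcal K_A$. This gives a reason for using true Hessians, as proposed in [20], that does not depend on the local speed of convergence.

The results have limits. The numbers $\theta_0$, $\eta$ and $\gamma$ are obtained by compactness, and we have no estimate of their dependence on $A$ or on the number of measurements. We have not proved that the iterates remain bounded when the data are attainable and the initial point is arbitrary. Data at several frequencies, and the integral equation used as a test problem in [20, 22], are not covered.
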